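# Linear Networks, Truncations and Parallel Submodular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed sets of a digraph are generalized to closed systems of subspaces in a *linear network*. Linear networks over the rationals represent cut functions, count functions and rank functions of rational matrices. We show that the represented functions are closed under Dilworth truncation. The construction is explicit, has polynomial size and makes no generic choices. It follows that minimum-cost submodular flow is in NC, provided the constraint function is given by a linear network and all weights, capacities and costs are polynomially bounded integers. For example, with such costs a minimum-cost dijoin, a minimum-cost planar feedback arc set and a minimum-cost $k$-edge-connected orientation can be found deterministically in polylogarithmic time on polynomially many processors. To our knowledge no such algorithm, even a randomized one, had been given for these three problems.

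## 1. Introduction

Consider a digraph with a weight on each node. A set of nodes is *closed* if no edge leaves it. Closed sets can be intersected and united freely, and a closed set of minimum weight is found by one minimum cut computation [P]. The dual of a minimum-cost flow problem with small costs is a closure problem of this kind.

Submodular flows are more complicated. Let $G=(V,E)$ be a digraph with integral capacities $u\ge0$ and integral costs $c$. Let $b$ be an integral submodular function on the subsets of $V$. For $x\in\mathbf R^E$ let $\partial x(X)$ be the flow entering $X$ minus the flow leaving $X$. The problem is

$$\text{minimize } cx\quad\text{subject to}\quad 0\le x\le u,\qquad \partial x(X)\le b(X)\ \text{ for }\emptyset\subset X\subset V. \tag{1}$$

Edmonds and Giles proved that a feasible problem of this form has integral optimal primal and dual solutions [EG]. The constraints for $\emptyset$ and $V$ are omitted, and in the main applications they would be false. Hence the tight sets need not be closed under intersection and union. They form only a crossing family. Gabow [Ga] represents such a family by many posets arranged along centroid trees. This speeds up each augmentation of a submodular flow algorithm, but the augmentations are still done one after another.

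We show that the dual of (1) is a single closure problem when sets are replaced by subspaces. In a linear network each node carries a vector space and each arc a linear map. A closed system chooses a subspace at each node, compatibly with the maps. Minimizing over closed systems defines a submodular function. Our main result, Theorem 5.1, is the following.

> Suppose $b$ is given by a linear network over $\mathbf Q$, and the weights of the network, the capacities and the costs are integers written in unary. Then an NC algorithm decides whether (1) is feasible, and if so finds integral optimal primal and dual solutions.

Some restrictions are unavoidable. With capacities in binary even maximum flow is P-complete [GSS]. With $b$ given only by an oracle, even minimizing $b$ with polynomially many queries takes polynomially many rounds [CCK]. Our processor bounds are large polynomials, and we claim no sequential improvement.

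Here is the plan of the paper, with the relation of each part to earlier work. Section 2 defines linear networks. They are the weighted quiver representations of King's stability theory [K], with some nodes marked as terminals. Iwamasa, Oki and Soma [IOS] study their algorithmics and relate a rank-one case to submodular flow polytopes.

Section 3 contains the main new step. It converts a network for $b$ into a network for its Dilworth truncation. Doing this twice gives the bi-truncation, the fully submodular function that describes crossing constraints [Fu, FT88]. The closest earlier result is due to Lovász [Lo], who truncates a linear polymatroid by cutting it with a generic hyperplane. That produces a matrix of indeterminates. Raz and Wigderson [RW] compute its rank deterministically, by sequential submodular minimization. Our construction has no indeterminates.

Section 4 finds the minimum weight of a closed system in NC. This problem is a form of noncommutative rank, which Chatterjee, Ghosh, Gurjar, Raj and Thierauf recently placed in NC along with bipartite matching [CGGRT]. The result of Section 4 should be credited to them, as should the idea of using polynomials in the manner of subspace designs [GK]. We include a short direct proof of the version we need.

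Section 5 gives the flow algorithm. It passes from dual to primal solutions by the girth-doubling method of Fenner, Gurjar and Thierauf [FGT], applied one face at a time as in [GG, GGR]. Section 6 allows the constraints to be restricted to any intersecting family. It also shows that the same device cannot handle every crossing family.

Sections 7–9 give applications, all with costs in unary. They are dijoins and dicut packings, planar feedback arc sets and cycle packings, $k$-edge-connected orientations, and rooted $k$-vertex-connected subgraphs. Sequential algorithms for these problems are in [F81, F82, FT89, Ga]. Linear matroid intersection has long had a randomized parallel algorithm [NSV]. It does not apply directly to dijoins or orientations, since the matroids involved are defined by truncations and come without a matrix.

We end this section with some notation. We write $n=|V|$ and $m=|E|$, and $\subset$ denotes proper containment. A set $X$ is *nontrivial* if $\emptyset\subset X\subset V$. Its indicator vector is $\chi_X$, and $\chi_v$ means $\chi_{\{v\}}$. For a vector $z$, $z(X)$ is the sum of its entries on $X$. The numbers of edges entering and leaving $X$ are $\rho(X)$ and $\delta(X)$. Their total capacities are $\rho_u(X)$ and $\delta_u(X)$. The bracket $[P]$ is 1 if $P$ holds and 0 otherwise, and $a^+=\max\{a,0\}$. An *NC algorithm* is deterministic and uses polylogarithmic time on polynomially many processors. The rank of a rational matrix can be computed in NC [M].

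## 2. Linear networks

This section defines the representation and lists the functions it starts from.

A *linear network* $R$ is a loopless digraph, possibly with parallel arcs, that carries the following data. Each node $i$ has a rational vector space $R_i$ with a fixed basis, and an integer weight $\theta_i$. Each arc $a$ from $i$ to $j$ has a linear map $\phi_a:R_i\to R_j$. Nodes of dimension 0 are deleted. A *closed system* $S$ consists of subspaces $S_i\subseteq R_i$ with $\phi_aS_i\subseteq S_j$ for every such arc. Its *weight* is
$$\theta(S)=\sum_i\theta_i\dim S_i .$$
We write $\theta(R)$ for the weight of the system with all $S_i=R_i$. When all spaces have dimension 1 and all maps are nonzero, closed systems are ordinary closed sets.

Suppose each $v\in V$ is a node of dimension 1, called a *terminal*. The *trace* of $S$ is $\{v\in V\mid S_v\ne0\}$. The network, together with an integer $\kappa$, *represents* the function $f:2^V\to\mathbf Z$ if
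$$f(X)=\kappa+\min\{\theta(S)\mid S\text{ is closed and has trace }X\}\qquad\text{for all }X\subseteq V.$$
In particular every set must be a trace. The weights and $\kappa$ are always written in unary, and the matrices in binary. So $\|R\|=|\kappa|+\sum_i|\theta_i|\dim R_i$ is polynomial in the size of the network. Clearly $|f(X)|\le\|R\|$.

**Lemma 2.1.** (*i*) A represented function is submodular.

(*ii*) One closed system of minimum weight contains all the others. The same holds among the closed systems with a given trace.

**Proof.** The nodewise sum and intersection of closed systems are closed, and
$$\theta(S)+\theta(T)=\theta(S+T)+\theta(S\cap T).$$
The traces of $S+T$ and $S\cap T$ are the union and intersection of the two traces. This gives (*i*). It also shows that a sum of minimizers is a minimizer, which gives (*ii*). ∎

We call the system in (*ii*) the *largest minimizer*.

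**Lemma 2.2.** Networks for the following functions can be constructed in NC.

(*i*) Constants and modular functions, with unary integer coefficients.

(*ii*) The function $\dim\sum_{v\in X}F_v$, for given subspaces $F_v\subseteq\mathbf Q^r$.

(*iii*) A sum of represented functions, with unary nonnegative integer coefficients.

(*iv*) The function $\bar f(X)=f(V-X)$, for a represented function $f$.

**Proof.** For (*i*) use $\kappa$ and the terminal weights. For (*ii*) add one node with space $\mathbf Q^r$ and weight 1. For each generator of $F_v$ add an arc from $v$ that maps 1 to this generator. For (*iii*) scale the weights and constants. Then identify corresponding terminals, adding their weights.

For (*iv*) reverse the arcs, transpose the maps and negate the weights. The new closed systems are the annihilators $S^\perp$ of the old ones. The system $S^\perp$ has the complementary trace and weight $\theta(S)-\theta(R)$. ∎

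Part (*ii*) with $r=1$ gives $[X\cap A\ne\emptyset]$ for any set $A$. Since
$$[w\in X,\ v\notin X]=[X\cap\{v,w\}\neq\emptyset]-[v\in X],$$
the cut functions $\rho_u$ and $\delta_u$ are represented when $u$ is unary.

## 3. Representing intersecting and crossing constraints

This section removes the special status of the sets $\emptyset$ and $V$ in (1). The *truncation* of $b$ is
$$b^\downarrow(X)=\min\Big\{\sum_jb(X_j)\ \Big|\ X_1,\dots,X_q\text{ is a partition of }X\text{ into nonempty sets}\Big\},$$
with $b^\downarrow(\emptyset)=0$. It does not depend on $b(\emptyset)$.

The idea is to give every vertex its own copy of the network. A subspace $Z$ records which copies are merged. A partition corresponds to the subspace of vectors that sum to zero on each block. Most subspaces do not have this form, but a symmetry forces the largest minimizer to have it. The argument resembles the stabilizer proofs of Kneser's addition theorem for subspaces (see [MZ]).

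**Theorem 3.1.** Given a linear network for $b$, a linear network of polynomial size for $b^\downarrow$ can be constructed in NC.

**Proof.** Let $R$ and $\kappa$ represent $b$. Adding a modular function to $b$ adds the same function to $b^\downarrow$. By adding $2\|R\|\,|X|$ we may therefore assume that $b$ is nondecreasing.

The new network has these nodes:

- a terminal $v$ of weight $\kappa$, for each $v\in V$;
- a node $i'$ with space $R_i\otimes\mathbf Q^V$ and weight $\theta_i$, for each node $i$ of $R$, including its terminals;
- a node $o$ with space $\{z\in\mathbf Q^V\mid z(V)=0\}$ and weight $-\theta(R)-\kappa$.

We view an element $s$ of $R_i\otimes\mathbf Q^V$ as a tuple $(s_v)_{v\in V}$ of vectors of $R_i$. The arcs are these:

- the map $\phi_a\otimes\mathrm{id}$ from $i'$ to $j'$, for each arc $a$ from $i$ to $j$;
- the map $z\mapsto r\otimes z$ from $o$ to $i'$, for each basis vector $r$ of $R_i$;
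- the map $1\mapsto1\otimes\chi_v$ from terminal $v$ to $v'$;
- each coordinate of $s_v$, as a map from $i'$ to terminal $v$.

So a closed system with trace $X$ consists of a subspace $Z\subseteq\mathbf Q^X$ at $o$ and a closed system $T$ of $R\otimes\mathbf Q^X$, such that
$$Z\perp\chi_X,\qquad R_i\otimes Z\subseteq T_i\ \text{ for all }i,\qquad 1\otimes\chi_v\in T_v\ \text{ for }v\in X. \tag{2}$$
Its weight is
$$\theta(T)-\theta(R)\dim Z+\kappa\,(|X|-\dim Z). \tag{3}$$
For $X=\emptyset$ there is only the zero system, of weight 0. Fix $X\ne\emptyset$. We show that the minimum of (3) is $b^\downarrow(X)$.

Take a partition $X_1,\dots,X_q$ of $X$. For each $j$ take a closed system $S^j$ of $R$ whose trace contains $X_j$. Define
$$Z=\{z\in\mathbf Q^X\mid z(X_j)=0\text{ for all }j\},\qquad
T_i=\Big\{s\in R_i\otimes\mathbf Q^X\ \Big|\ \sum_{v\in X_j}s_v\in S^j_i\text{ for all }j\Big\}. \tag{4}$$
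Then $T$ is closed and (2) holds. We have $\dim Z=|X|-q$ and $\dim T_i=\dim R_i\dim Z+\sum_j\dim S_i^j$. Thus (3) equals $\sum_j(\theta(S^j)+\kappa)$. Since $b$ is nondecreasing this is at least $\sum_jb(X_j)$, and the best choice of the $S^j$ gives equality. So the minimum weight of a system of the form (4) is $b^\downarrow(X)$.

It remains to show that the largest minimizer $(Z,T)$ with trace $X$ has the form (4). Let $P$ be the orthogonal complement of $Z$ in $\mathbf Q^X$. It contains $\chi_X$. A vector $t\in\mathbf Q^X$ acts on $\mathbf Q^X$ and on each $R_i\otimes\mathbf Q^X$ by multiplying component $v$ by $t_v$.

Suppose $t\in P$ has no zero entry. Then $tT$ is closed, because the action commutes with each $\phi_a\otimes\mathrm{id}$. The pair $(tZ,tT)$ satisfies the first condition of (2) because $t\perp Z$. It clearly satisfies the second. It satisfies the third because $t$ only rescales $1\otimes\chi_v$. No dimension has changed, so $(tZ,tT)$ is also a minimizer. Hence
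$$tZ\subseteq Z\quad\text{and}\quad tT\subseteq T. \tag{5}$$
Any vector of $P$ loses its zero entries when a large multiple of $\chi_X$ is added. So by linearity (5) holds for every $t\in P$.

For $t,t'\in P$ and $z\in Z$ we get $\langle tt',z\rangle=\langle t',tz\rangle=0$. Thus $P$ is closed under coordinatewise multiplication. A subalgebra of $\mathbf Q^X$ containing the constants is spanned by the indicator vectors of a partition $X_1,\dots,X_q$. (By interpolation it contains the indicator of each set $\{v\mid t_v=a\}$, $t\in P$.) So $Z$ is as in (4).

Now apply (5) to the vectors $\chi_{X_j}$. It shows that $T$ is the direct sum of the systems $\chi_{X_j}T$. By (2), $\chi_{X_j}T$ contains the kernel of the summation map $R\otimes\mathbf Q^{X_j}\to R$. So it is the full preimage of its image $S^j$. This image is closed, and by (2) its trace contains $X_j$. Thus $T$ is as in (4). ∎

The proof shows that the largest minimizer encodes an optimal partition. Vertices $v$ and $w$ are in the same block iff $\chi_v-\chi_w\in Z$.

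We turn to crossing constraints.

**Theorem 3.2.** Given a linear network for $b$, one can construct in NC a linear network for a function $g$ with these properties.

(*i*) $g(\emptyset)=0$, $g(V)\le0$, and $g(X)\le b(X)$ for nontrivial $X$.

(*ii*) Each $X\subseteq V$ has a list of nontrivial sets $Y_1,\dots,Y_r$ such that $\sum_i\chi_{Y_i}-\chi_X$ is constant and $\sum_ib(Y_i)=g(X)$.

(*iii*) A vector $z$ with $z(V)=0$ satisfies $z(X)\le b(X)$ for all nontrivial $X$ iff it satisfies $z(X)\le g(X)$ for all $X$.

**Proof.** Let $b_1(X)=(\bar b)^\downarrow(V-X)$ and $g=b_1^\downarrow$. Lemma 2.2(*iv*) and Theorem 3.1 give the network. Since $b_1(V)=0$, partitions with one block give (*i*).

For (*ii*) take a partition $\{X_j\}$ of $X$ that attains $g(X)$. For each $j$ take a partition $\{W_{jl}\}$ of $V-X_j$ that attains $b_1(X_j)$. List all the sets $V-W_{jl}$. They are nontrivial, and their $b$-values sum to $g(X)$. For fixed $j$ their indicator vectors sum to $\chi_{X_j}$ plus a constant.

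Part (*ii*) gives the forward direction of (*iii*), and part (*i*) gives the converse. ∎

## 4. Minimizing over a linear network

This section reduces the closure problem to one rank computation. We begin with a problem on a single space.

Let $U$ be a rational vector space of dimension $d$, and let $A_1,\dots,A_q$ be linear maps defined on $U$. Let $w_1,\dots,w_q$ and $\lambda$ be positive integers. For a subspace $S\subseteq U$ put
$$w(S)=\sum_jw_j\dim A_jS,\qquad h(S)=w(S)-\lambda\dim S .$$
Let $\mu$ be the minimum of $h$. Fix a positive integer $N$. Let $K_D$ be the space of polynomial vectors $p\in U[t]$ of degree less than $D$ such that
$$A_jp\ \text{ is divisible by }\ (t-j)^{w_jN}\qquad\text{for }j=1,\dots,q.$$

**Lemma 4.1.** $-\mu N\le\dim K_{\lambda N}\le-\mu N+qd^2$.

**Proof.** For the lower bound restrict the coefficients of $p$ to a subspace $S$ with $h(S)=\mu$. There are $\lambda N\dim S$ unknowns and at most $Nw(S)$ independent conditions.

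For the upper bound let $W_D$ be the span of $K_D$ over the field $\mathbf Q(t)$. These spaces increase with $D$ and have dimension at most $d$. So some $D$ with $\lambda N\le D\le\lambda N+qd$ has $W_D=W_{D+q}$. Call this space $W$, and let $s$ be its dimension.

If $p\in K_D$ then $(t-1)\cdots(t-q)\,p'\in K_{D+q}$, so $p'\in W$. Hence $W$ is closed under differentiation. Consider its basis in reduced echelon form. The derivative of a basis vector lies in $W$ and vanishes in every pivot position, so it is zero. Thus the basis vectors are constant. They span a subspace $S\subseteq U$ of dimension $s$, and $K_D\subseteq S[t]$.

For $e<D$ let $\Lambda_e$ be the space of coefficients of $t^e$ in members of $K_{e+1}$. Multiplication by $t$ shows $\Lambda_0\subseteq\Lambda_1\subseteq\cdots$. Build a basis of $\Lambda_{D-1}$ by extending bases along this chain. If the $i$th basis vector is added at $\Lambda_{e_i}$, choose $p_i\in K_D$ of degree $e_i$ with that leading coefficient.

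Cancelling leading terms shows that the vectors $t^lp_i$ with $0\le l<D-e_i$ span $K_D$. So the $p_i$ span $W$. They are independent over $\mathbf Q(t)$ because their leading coefficients are independent. Hence there are exactly $s$ of them.

Let $\Delta(t)$ be the determinant of $p_1,\dots,p_s$ in a basis of $S$. It is nonzero and has degree at most $\sum_ie_i$. A change of basis multiplies it by a nonzero constant. For given $j$ choose a basis that extends a basis of $S\cap\ker A_j$. The remaining $\dim A_jS$ coordinates of $p_i$ are linear functions of $A_jp_i$. So $\Delta$ has a zero of order at least $w_jN\dim A_jS$ at $j$. Therefore $\sum_ie_i\ge Nw(S)$, and
$$\dim K_{\lambda N}\le\dim K_D\le sD-\sum_ie_i\le-Nh(S)+sqd\le-\mu N+qd^2 .\qquad∎$$

**Theorem 4.1.** The minimum weight of a closed system in a linear network can be computed in NC.

**Proof.** Let $U=\bigoplus_iR_i$, and let $\pi_i$ be the projection onto $R_i$. Extend each $\phi_a$ by zero to an endomorphism of $U$. Let $\mathcal E$ consist of the maps $\pi_i$, together with $\pi_i+\phi_a$ for each arc $a$ leaving $i$. Since there are no loops, all these maps are idempotent. The closed systems correspond to the subspaces of $U$ that are invariant under $\mathcal E$.

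For an idempotent $\epsilon$ we have $S\subseteq\epsilon S\oplus(1-\epsilon)S$, with equality iff $S$ is invariant under $\epsilon$. Put $M=\|R\|+1$ and
$$h(S)=\sum_i\theta_i\dim\pi_iS+M\sum_{\epsilon\in\mathcal E}\big(\dim\epsilon S+\dim(1-\epsilon)S-\dim S\big).$$
On a closed system $h$ equals the weight. On any other subspace $h$ is positive. The zero system has weight 0, so the desired minimum is $\mu=\min h$.

The function $h$ has the form required in Lemma 4.1, with polynomially bounded positive coefficients. Take $N=qd^2+1$. Then $-\mu=\lfloor\dim K_{\lambda N}/N\rfloor$. The space $K_{\lambda N}$ is defined by the vanishing of polynomially many Taylor coefficients. So it is the kernel of an explicit rational matrix of polynomial size. ∎

**Corollary 4.1.** The following can be done in NC.

(*i*) Evaluate or minimize a represented function.

(*ii*) Decide whether a given vector at a node belongs to the largest minimizer, either overall or for a given trace.

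(*iii*) Find the list of Theorem 3.2(*ii*) for a given set $X$.

**Proof.** A trace is enforced by changing each terminal weight by $\pm(2\|R\|+1)$. This gives (*i*). For (*ii*) add a node of dimension 1 and weight $-1$, with an arc that maps 1 to the given vector. Weights are integers, so the minimum decreases iff some minimizer contains the vector. Part (*ii*) and the remark after Theorem 3.1 give optimal partitions. Using them twice gives (*iii*). ∎

## 5. The submodular flow algorithm

This section solves (1) when $b$ is represented and $u$ and $c$ are unary. Let $g$ be the function of Theorem 3.2. The feasible flows form the polytope
$$Q=\{x\mid 0\le x\le u,\ \ \partial x(X)\le g(X)\text{ for all }X\subseteq V\}.$$
It is empty if $g(V)<0$. Otherwise $g$ is submodular with $g(\emptyset)=g(V)=0$. In that case Frank's feasibility theorem [F84] says that $Q\neq\emptyset$ iff
$$g(X)+\delta_u(X)\ge0\qquad\text{for all }X\subseteq V. \tag{6}$$
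Corollary 4.1(*i*) tests this. From now on assume $Q\ne\emptyset$. By [EG] the system defining $Q$ is totally dual integral, and the vertices of $Q$ are integral.

A *potential* $y$ assigns a nonnegative integer to each vertex. Its *level sets* are $V_j=\{v\mid y(v)\ge j\}$ for $j\ge1$. An edge $e$ from $v$ to $w$ has *reduced cost* $c^y_e=c_e+y(w)-y(v)$. Define
$$\Psi(y)=\sum_{j\ge1}g(V_j)+\sum_eu_e(-c_e^y)^+ .$$
Every $x\in\mathbf R^E$ satisfies
$$cx=c^yx-\sum_j\partial x(V_j). \tag{7}$$
Hence $cx+\Psi(y)\ge0$ for $x\in Q$. Equality holds iff
$$\partial x(V_j)=g(V_j)\text{ for all }j,\qquad x_e=0\text{ if }c^y_e>0,\qquad x_e=u_e\text{ if }c_e^y<0. \tag{8}$$
Call $y$ *optimal* if $-\Psi(y)=\min\{cx\mid x\in Q\}$. For an optimal potential, (8) describes exactly the optimal flows in $Q$.

**Lemma 5.1.** An optimal potential, and the minimum cost, can be found in NC.

**Proof.** Take an integral optimal dual solution, with multiplier $\eta_X$ for the constraint of $X$. Let $y=\sum_X\eta_X\chi_X$. Submodularity gives $\sum_jg(V_j)\le\sum_X\eta_Xg(X)$. So $y$ is optimal.

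Choose an optimal potential with $y(V)$ minimum. Since $g(V)=0$, its smallest value is 0. Let $C=\max_e|c_e|$. Suppose two consecutive values of $y$ differ by more than $C$, and let $X$ be the set of vertices above the gap. Decreasing $y$ by 1 on $X$ decreases $\Psi$ by $g(X)+\delta_u(X)$. By (6) the result is still optimal, a contradiction. So all values are at most $J=nC$.

Now build a linear network with a node $(v,j)$ of dimension 1 for each $v\in V$ and $1\le j\le J$. Join $(v,j+1)$ to $(v,j)$ by an identity map. The closed choices on these nodes correspond to the potentials bounded by $J$, where $(v,j)$ is chosen iff $y(v)\ge j$. Attach a copy of the network for $g$ to each level $j$.

For an edge $e$ from $v$ to $w$ we have
$$(-c_e^y)^+=\sum_{j=1}^{J+C}[\,y(v)\ge j+c_e\ \text{ and }\ y(w)<j\,].$$
Each summand is a constant, a function of one node, or the cut function of one edge between two nodes. Attach the corresponding networks from Section 2, with coefficient $u_e$.

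Up to a known constant, the minimum weight of a closed system with potential $y$ is now $\Psi(y)$. Theorem 4.1 gives the minimum of $\Psi$. Corollary 4.1(*ii*) gives the potential of the largest minimizer. ∎

**Theorem 5.1.** Suppose $b$ is given by a linear network over $\mathbf Q$, and the weights, capacities and costs are unary integers. Then an NC algorithm decides whether (1) is feasible, and if so finds integral optimal primal and dual solutions.

**Proof.** Feasibility was treated above. For the dual take an optimal potential $y$. Replace each level set by its list from Corollary 4.1(*iii*). The indicator vectors of the listed sets sum to $y$ plus a constant, and their $b$-values sum to $\sum_jg(V_j)$. So their multiplicities, with $(-c^y_e)^+$ for the capacity constraints, form an optimal dual solution of (1).

For the primal we maintain a list $\mathcal L$ of defining inequalities of $Q$. Let $F(\mathcal L)$ be the face where all of them are tight. This face will always be nonempty and consist of optimal flows. Initially $\mathcal L$ contains the inequalities that (8) makes tight.

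Form an undirected multigraph $H(\mathcal L)$ from $G$ as follows. Delete each edge that has a bound in $\mathcal L$. Then identify vertices that no set of $\mathcal L$ separates. Loops and pairs of parallel edges count as cycles. The signed incidence vector $\gamma$ of a cycle of $H(\mathcal L)$ satisfies
$$\alpha\gamma=0\qquad\text{for each inequality }\alpha x\le\beta\text{ in }\mathcal L. \tag{9}$$

Suppose $H(\mathcal L)$ has no cycle of length at most $\ell$. Initially this holds for $\ell=0$. One round of the algorithm replaces $\ell$ by $2\ell+1$.

Call a cycle *short* if its length is at most $2\ell+1$. In $H(\mathcal L)$ a path of length at most $\ell/2$ is determined by its ends. A short cycle is cut into such paths by at most four of its edges. So there are at most $(2m+1)^4$ short cycles.

Number the edges $1,\dots,m$. For a cycle $\gamma$ the integer $\sum_e\gamma_e2^e$ is nonzero and has at most $m+1$ prime divisors. So among the first $(m+1)(2m+1)^4+1$ primes, some $p$ divides this integer for no short cycle. For that prime, the vector $\omega_e=2^e\bmod p$ has $\omega\gamma\ne0$ for every short cycle $\gamma$.

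Process all these primes in parallel. For each one put $M=\omega u+1$ and
$$c'=\omega-M\sum_{(\alpha x\le\beta)\in\mathcal L}\alpha .$$
The vertices of $Q$ are integral, so every flow that minimizes $c'$ lies in $F(\mathcal L)$. Find an optimal potential for $c'$. Add the inequalities that (8) makes tight, without repetitions, to get a list $\mathcal L'$. Then $F(\mathcal L')$ is the set of flows minimizing $c'$, which is nonempty.

Let $\gamma$ be a cycle of $H(\mathcal L')$. Its edges have reduced cost 0, and $\partial\gamma$ vanishes on every level set. So (7) gives $c'\gamma=0$, and then (9) gives $\omega\gamma=0$. In $H(\mathcal L)$ the edges of $\gamma$ form a closed trail. If $\gamma$ is short this trail is a single cycle, since two cycles need at least $2\ell+2$ edges. So for the prime $p$ above, $H(\mathcal L')$ has no short cycle. Girth can be computed in NC. We continue with any prime for which no short cycle remains.

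Each round adds at most $n+m$ inequalities, so all costs $c'$ are polynomially bounded. After $O(\log m)$ rounds $H(\mathcal L)$ is a forest.

We claim $F(\mathcal L)$ is then a single point. Since $g$ is submodular, the sets that are tight on all of $F(\mathcal L)$ are closed under intersection and union. They include $\emptyset$ and $V$. So each class of identified vertices is the difference of two nested tight sets. Hence the difference of two points of $F(\mathcal L)$ is a circulation in $H(\mathcal L)$, and a forest has no nonzero circulation.

The single point $x$ is a vertex of $Q$, so it is integral. To find $x_e$, compute the minimum of $c'$ when $\omega$ is the unit vector of $e$ and when $\omega=0$, both with $M=u_e+1$. The difference of the two minima is $x_e$. ∎

## 6. Set families

This section considers constraints that are imposed only on the members of a family $\mathcal F$. The family is *intersecting* if it contains $X\cap Y$ and $X\cup Y$ whenever $X,Y\in\mathcal F$ have a common element. It is *crossing* if this is required only when also $X\cup Y\ne V$.

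For an intersecting family let $M(v,w)$ be the largest member containing $v$ but not $w$, or $\emptyset$ if there is none. These sets appear in the centroid algorithm of [Ga]. They can be read off from the posets of that representation by reachability computations. We assume they are given.

**Lemma 6.1.** For an intersecting family $\mathcal F$, one can construct in NC a network for a function that is 0 on the nontrivial members of $\mathcal F$ and positive on all other nontrivial sets.

**Proof.** Fix $w$. The distinct nonempty sets $M(v,w)$ are pairwise disjoint. Call them $M_1,\dots,M_q$, and let $O$ be the rest of $V-w$. Define
$$f_w(X)=[w\in X]-1+\sum_i[X\cap M_i\ne\emptyset,\ w\notin X]+2\sum_{v\in O}[v\in X,\ w\notin X].$$
The $i$th term of the first sum equals $[X\cap(M_i\cup\{w\})\ne\emptyset]-[w\in X]$. So $f_w$ is represented.

For $X\neq\emptyset$ we have $f_w(X)\ge0$. Equality holds iff $w\in X$ or $X$ lies in a member that avoids $w$. So $\sum_wf_w$ vanishes on a nontrivial set $X$ iff $X$ is an intersection of members. A nonempty intersection of members is a member. ∎

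**Theorem 6.1.** Under the hypotheses of Theorem 5.1, its conclusion also holds when the set constraints of (1) are imposed only on the nontrivial members of a given intersecting family.

**Proof.** Let $R$ represent $b$. Add to $b$ the function of Lemma 6.1, multiplied by $u(E)+\|R\|+1$. The constraints for members do not change. All other set constraints become slack for every $x$ with $0\le x\le u$. ∎

The same penalty handles any crossing family that consists of the nontrivial minimizers of a represented function. An example is the family of minimum cuts of a digraph. However, not every crossing family arises this way, and we do not claim Theorem 6.1 for arbitrary crossing families.

**Lemma 6.2.** Let $V=\{1,2,3,4\}$. The nontrivial sets other than $\{1,2\}$ form a crossing family. It is not the family of nontrivial minimizers of any represented function.

**Proof.** The first assertion is easily checked. For the second we use Ingleton's inequality [I]. If $r(Y)$ is the rank of a union of sets of vectors indexed by $Y$, then
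$$r(1)+r(2)+r(34)+r(123)+r(124)\le r(12)+r(13)+r(14)+r(23)+r(24).$$
We claim this holds for $r(Y)=f(V-Y)$ whenever $f$ is represented.

Constants and modular functions cancel from the inequality. So assume $\kappa=0$ and $f$ is nonincreasing. Then $r(Y)$ is the minimum weight of a closed system that vanishes on the terminals of $Y$. Take $U$ and $h$ as in Theorem 4.1. Apply Lemma 4.1 to the subspace of $U$ where the coordinates of $Y$ vanish. The resulting space of polynomials is cut out of $K_{\lambda N}$ by one set of linear equations for each element of $Y$. Its dimension divided by $N$ tends to $-r(Y)$. So up to a constant, $r$ is a limit of scaled rank functions, and the claim follows.

Suppose the five pairs other than $\{1,2\}$ minimize $f$ over the nontrivial sets. Then every term on the right equals the minimum, and hence so does every term on the left. In particular $r(34)=f(12)$ is the minimum. ∎

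## 7. Dijoins

Let $G$ be weakly connected. If $X$ is nontrivial and $\rho(X)=0$, the edges leaving $X$ form a *dicut*. A *dijoin* contains an edge of every dicut. For costs $c\ge0$, a *$c$-packing* is a list of edge sets that uses each edge $e$ at most $c_e$ times. Lucchesi and Younger proved that the minimum cost of a dijoin equals the maximum size of a $c$-packing of dicuts [LY].

**Theorem 7.1.** For unary nonnegative integer costs, a minimum-cost dijoin and a maximum $c$-packing of dicuts can be found in NC.

**Proof.** Apply Theorem 5.1 with $u\equiv2$ and $b=3\rho-1$. When $\rho(X)=0$ the constraint says that the dicut of $X$ carries at least one unit. When $\rho(X)\ge1$ it follows from the capacities. So the support $D$ of an optimal integral flow is a minimum-cost dijoin, and $\chi_D$ is also an optimal flow.

For $\chi_D$ no upper bound is tight, and no set with $\rho(X)\ge1$ is tight. By complementary slackness the optimal dual solution uses only dicuts. So it is a $c$-packing of size $c(D)$. ∎

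A *feedback arc set* contains an edge of every directed cycle.

**Corollary 7.1.** In a planar digraph with unary nonnegative integer costs, a minimum-cost feedback arc set and a maximum $c$-packing of directed cycles can be found in NC. In particular this holds for a maximum collection of edge-disjoint directed cycles.

**Proof.** Treat each connected component separately. A planar embedding, and hence the dual digraph, can be found in NC [RR]. Directed cycles correspond to the minimal dicuts of the dual, and every dicut is a disjoint union of minimal ones. So feedback arc sets are the dijoins of the dual. A maximum packing of dicuts contains only minimal dicuts, since any other could be split. ∎

## 8. Connectivity orientation

A *mixed graph* has both directed and undirected edges. Each undirected edge has a cost for each of its two directions. We wish to direct these edges at minimum cost so that the resulting digraph is $k$-edge-connected. For an undirected graph this is possible iff the graph is $2k$-edge-connected [NW].

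**Theorem 8.1.** Given a mixed graph with unary integer costs and any $k$, an NC algorithm finds a minimum-cost $k$-edge-connected orientation or reports that none exists.

**Proof.** We may assume $n\ge2$ and $k\le m$. Direct the undirected edges arbitrarily. Give each of them capacity 1, and as its cost the change in cost when it is reversed. Give all other edges capacity 0. Reversing the edges with $x_e=1$ changes the in-degree of $X$ to $\rho(X)-\partial x(X)$. So the $k$-edge-connected orientations are the integral feasible flows of (1) for $b=\rho-k$. Apply Theorem 5.1. ∎

## 9. Count functions and vertex-reachability

This section gives two applications that call on Theorem 3.1 directly. The first is a parallel version, over $\mathbf Q$, of the algorithm of Raz and Wigderson [RW]. It follows at once from Lemma 2.2, Theorem 3.1 and Corollary 4.1(*i*).

**Corollary 9.1.** Given subspaces $F_v\subseteq\mathbf Q^r$ for $v\in V$ and a unary integer $k$, the minimum of $\sum_j\big(\dim\sum_{v\in X_j}F_v-k\big)$ over all partitions $\{X_j\}$ of $V$ can be computed in NC. ∎

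For the second application let $G$ be a loopless digraph with a root $s$ that no edge enters, and let $1\le k\le m$. An edge set is *$k$-vertex-reachable* if it contains $k$ internally disjoint paths from $s$ to every other vertex.

Let $E^*$ be the set of edges not leaving $s$. For $F\subseteq E^*$ let $\mathrm{heads}(F)$ and $\mathrm{ends}(F)$ be the numbers of distinct heads and distinct endpoints of its edges. Define the count function
$$\sigma(F)=(k-1)\,\mathrm{heads}(F)+\mathrm{ends}(F)-k .$$
It is nondecreasing and positive on nonempty sets. Each count is a sum of functions $[F\cap A\ne\emptyset]$, so $\sigma$ is represented.

We use a characterization due to Frank [F09]. Suppose an edge set $D$ enters every vertex of $V-s$ at least $k$ times, and $|F|\le\sigma(F)$ for every nonempty $F\subseteq D\cap E^*$. Then $D$ is $k$-vertex-reachable, by Menger's theorem. Conversely every minimal $k$-vertex-reachable set has these two properties.

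**Theorem 9.1.** For unary nonnegative integer costs, an NC algorithm finds a minimum-cost $k$-vertex-reachable edge set or reports that none exists.

**Proof.** Form a digraph on the vertex set $E\cup(V-s)$. For each $e\in E$ join the head of $e$ to $e$, with capacity 1 and cost $c_e$. Let
$$b(X)=\sigma^\downarrow(X\cap E^*)+|X\cap(E-E^*)|-k\,|X\cap(V-s)| .$$
This function is represented, by Theorem 3.1. Identify an integral flow with the set $D$ of edges that receive one unit. The constraints for single vertices of $V-s$ express the first property above. The constraints for subsets of $E^*$ express the second. Together with the capacities they imply all the other constraints. Apply Theorem 5.1. ∎
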